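\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\sc #1.}\quad}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\top}}
\newcommand{\bB}{\hat B_{J,\mathrm{B}}}
\newcommand{\RS}{R_{\mathrm{S}}}
\newcommand{\RK}{R_{\mathrm{KL}}}
\newcommand{\RT}{\tilde R_{\mathrm{KL}}}
\newcommand{\mcp}{\mathrm{MCp}}
\newcommand{\zmcp}{\mathrm{ZMCp}}
\newcommand{\aicc}{\mathrm{AICc}}
\newcommand{\zklic}{\mathrm{ZKLIC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A least squares proof of dominance for generalized ridge estimators in multivariate linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mori and Suzuki that certain generalized ridge estimators dominate the maximum likelihood estimator in multivariate linear regression. It covers the squared risk, for which the candidate model may be misspecified, and the Kullback--Leibler risk, with the full ranges and the optimal values of the parameters. The proof consists of one least squares problem and one change of scale. It uses neither Stein's lemma nor a Stein--Haff identity, and it quotes no Wishart distribution theory. The same tools give the minimum variance unbiasedness and the consistency of the associated model selection criteria.
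\end{abstract}

\section{Introduction}

Criteria such as MCp \citep{FS97} and AICc \citep{BT94} choose a model by estimating the risk of its maximum likelihood estimator. \citet{MS16} replaced that estimator by a better one and derived the corresponding criteria. Their setting is the multivariate linear regression
\[
Y\sim\mathcal N_{n\times p}(\mu,\Sigma\otimes I_n),\qquad \mu=AB,
\]
with a known $n\times k$ matrix $A$ of rank $k$, unknown coefficients $B$, and an unknown positive definite $\Sigma$.

A candidate model is a set $J\subset F=\{1,\dots,k\}$ of size $k_J$. We write $A_J$ for the corresponding columns of $A$, $L_J$ for their span, and $H_J$ for the orthogonal projection onto $L_J$. The true model $J_*\subset F$ indexes the nonzero rows of $B$. In model $J$ the maximum likelihood estimators are
\[
\hat B_J=(A_J\T A_J)^{-1}A_J\T Y,\qquad \hat\Sigma_J=S_J/n,\qquad\text{where } S_J=Y\T(I-H_J)Y.
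\]
An estimator $\Phi$ of the coefficients in model $J$ is assessed by
\begin{align*}
\RS(\Phi)&=\E\tr\{\Sigma^{-1}(A_J\Phi-\mu)\T(A_J\Phi-\mu)\},\\
\RK(\Phi)&=\E\log\{f(\tilde Y|\mu,\Sigma)/f(\tilde Y|A_J\Phi,\hat\Sigma_J)\}.
\end{align*}
Here $f(\cdot|\mu,\Sigma)$ is the density of $Y$, and $\tilde Y$ is an independent copy of $Y$.

The main result of Mori and Suzuki is that their generalized ridge estimator dominates $\hat B_J$, under $\RS$ for every $J$ and under $\RK$ for $J\supset J_*$ (their Theorems 2 and 3; we refer to the arXiv version throughout). They integrate by parts using results of \citet{KS01}. For $\RK$ this produces terms containing $S_J^{-2}$ and $\tr S_J^{-1}$, which they evaluate by two rotations, a partitioned inverse and inverse Wishart moments.

Two other routes are known to us. The statement on $\RS$ reduces, row by row, to the theorem of \citet{JS61} for unknown covariance. That theorem combines a chi-squared law of \citet{W57} with the risk formula for known covariance, which is obtained from a Poisson mixture or from the lemma of \citet{S81} for weakly differentiable vector fields. The statement on $\RK$ reduces to a quadratic loss weighted by $S_J^{-1}$. \citet{FS15} treat such losses through identities of Stein--Haff type.

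In this paper we obtain both statements from a single regression. For a standard Wishart matrix $S$ and a vector $w$, the number $q=1/(w\T S^{-1}w)$ is the residual sum of squares in a regression of pure noise, and $qS^{-1}w$ is an affine function of the fitted coefficients. The residual settles the squared risk. The coefficients are symmetric about zero, so $S$ disappears from the cross term of the Kullback--Leibler risk without any calculation. What remains in both cases is one scalar identity, which follows by rescaling an integral. The saving is largest for $\RK$. For $\RS$ we keep the conditioning of James and Stein, but need neither the Poisson mixture nor Stein's lemma.

The ingredients are not new in themselves. The regression is the one used for minimum variance portfolios by \citet{KM06}, and the mean of the portfolio weights $qS^{-1}w$ is given by \citet{OS06}. The scalar identity belongs to James and Stein, and differentiating in a scale parameter is a standard device. Our contribution is the proof assembled from them.

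Section 2 contains the whole proof of dominance. Section 3, which is not needed for it, derives the properties of the two criteria. Section 4 illustrates the condition for consistency, and Section 5 concludes.

\section{Generalized ridge estimator}

In this section $J$ is nonempty, since otherwise there is nothing to shrink. Write $(A_J\T A_J)^{-1}=P_JD_JP_J\T$ with $P_J$ orthogonal and $D_J=\diag(d_{J,i})$, and let $x_{J,i}\T$ be the rows of $X_J=P_J\T\hat B_J$. The estimator of Mori and Suzuki is
\[
\bB=P_J(I-\Lambda_JC_J^{-1})X_J,\qquad
\Lambda_J=\diag(\lambda_{J,i}),\quad C_J=\diag(x_{J,i}\T S^{-1}x_{J,i}),
\]
where $S$ will be $S_F$ or $S_J$. Replacing $Y$ by $Y\Sigma^{-1/2}$ changes neither $C_J$ nor the risks, so we take $\Sigma=I$ from now on.

We first choose coordinates. The columns $u_i$ of $A_JP_JD_J^{1/2}$ form an orthonormal basis of $L_J$. Put
\[
w_i=Y\T u_i=d_{J,i}^{-1/2}x_{J,i},\quad \psi_i=\mu\T u_i,\quad
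a_i=\frac{\lambda_{J,i}}{d_{J,i}},\quad q_i=\frac1{w_i\T S^{-1}w_i}.
\]
Then $w_i\sim\mathcal N_p(\psi_i,I)$ and $A_J\bB=H_JY-\sum_i a_iq_iu_iw_i\T$. For a symmetric matrix $M$ let $\ell_M(\Phi)=\tr\{M(A_J\Phi-\mu)\T(A_J\Phi-\mu)\}$. Since $(H_JY-\mu)\T u_i=w_i-\psi_i$, expanding the square gives
\begin{equation}\label{loss}
\ell_M(\bB)-\ell_M(\hat B_J)
=\sum_i\bigl\{a_i^2q_i^2\,w_i\T Mw_i-2a_i(w_i-\psi_i)\T q_iMw_i\bigr\},
\end{equation}
whether or not $J$ contains $J_*$.

If $K\supset J_*$, the columns of $\mu$ lie in $L_K$. Taking the coordinates $Z$ of $Y$ along an orthonormal basis of $L_K^\perp$, we see the following.
\begin{itemize}
\item[$(*)$] $S_K=Z\T Z$, where $Z$ is an $(n-k_K)\times p$ matrix of independent $\mathcal N(0,1)$ variables that is independent of $Y\T u$ for $u\in L_K$.
\end{itemize}

\subsection{Derivation of two identities}

\begin{lemm}\label{reg}
Let $Z$ be an $m\times p$ matrix of independent $\mathcal N(0,1)$ variables, $m\ge p$, and let $S=Z\T Z$. Fix $w\ne0$, and put $q=1/(w\T S^{-1}w)$ and $h=w/\|w\|^2$. Then $\|w\|^2q\sim\chi^2_{m-p+1}$, and the distribution of $qS^{-1}w$ is symmetric about $h$.
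\end{lemm}

\begin{pf}
The vector $\hat v=qS^{-1}w$ lies on the hyperplane $w\T v=1$, and on this hyperplane
\begin{equation}\label{var}
v\T Sv=q+(v-\hat v)\T S(v-\hat v).
\end{equation}
Parametrize the hyperplane by $v=h-V\gamma$, where the $p-1$ columns of $V$ form an orthonormal basis of $w^\perp$. Then $v\T Sv=\|Zh-ZV\gamma\|^2$. By (\ref{var}), $q$ is the residual sum of squares in the regression of $Zh$ on $ZV$, and $\hat v=h-V\hat\gamma$, where $\hat\gamma$ is the least squares coefficient.

The response $Zh\sim\mathcal N_m(0,\|w\|^{-2}I)$ is independent of $ZV$, which has rank $p-1$ almost surely. Given $ZV$, the residual is the projection of $Zh$ onto a subspace of dimension $m-p+1$, and $\hat\gamma$ is linear in $Zh$. These two facts give the two assertions.
\end{pf}

Since $\E[1/\chi^2_\nu]=1/(\nu-2)$ for $\nu>2$ and $w$ is arbitrary, the lemma also gives
\begin{equation}\label{inv}
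\E S^{-1}=I/(m-p-1)\qquad(m>p+1).
\end{equation}

\begin{lemm}\label{scale}
Let $w\sim\mathcal N_p(\psi,I)$ with $p\ge3$. Then $\tau=\E\|w\|^{-2}$ is positive and finite, and $\E[(w-\psi)\T w/\|w\|^2]=(p-2)\tau$.
\end{lemm}

\begin{pf}
The function $\|x\|^{-2}$ is locally integrable on $\mathbb R^p$, so $0<\tau<\infty$. With $\phi$ the standard normal density, a change of scale gives
\[
\int\|x\|^{-2}\phi(tx-\psi)\,dx=t^{2-p}\,\tau\qquad(t>0).
\]
Differentiating at $t=1$ gives the identity. This is legitimate because, for $1/2\le t\le2$, the derivative of the integrand is bounded by a constant times $\|x\|^{-1}e^{-\|x\|}$.
\end{pf}

We write $\tau_i=\E\|w_i\|^{-2}$. It does not depend on $\Lambda_J$.

\subsection{Generalized ridge estimator under the squared risk}

\begin{theo}[Mori and Suzuki, Theorem 2]\label{sq}
Take $S=S_F$ and any nonempty $J\subset F$. Suppose that
\begin{description}
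\item[$(i)$] $0<\lambda_{J,i}<2d_{J,i}(p-2)/(n-k-p+3)$ for all $i$,
\item[$(ii)$] $p\ge3$ and $n-k\ge p$.
\end{description}
Then $\RS(\bB)<\RS(\hat B_J)$ for all $B$ and $\Sigma$. The risk is smallest at $\lambda_{J,i}=d_{J,i}(p-2)/(n-k-p+3)$.
\end{theo}

The condition $n-k\ge p$ is exactly what makes $S_F$ invertible. It is weaker than the standing assumption $n-p-k-1>0$ of Mori and Suzuki. Misspecification of $J$ causes no difficulty, because $(*)$ always holds for $K=F$.

\begin{pf}
Let $\nu=n-k-p+1$. By $(*)$ and Lemma \ref{reg}, $q_i=T_i/\|w_i\|^2$, where $T_i\sim\chi^2_\nu$ is independent of $w_i$. Take expectations in (\ref{loss}) with $M=I$. From $\E T_i=\nu$, $\E T_i^2=\nu(\nu+2)$ and Lemma \ref{scale} we get
\begin{equation}\label{dS}
\RS(\bB)-\RS(\hat B_J)=\nu\sum_i\tau_i\,a_i\{(\nu+2)a_i-2(p-2)\}.
\end{equation}
Each summand is negative for $0<a_i<2(p-2)/(\nu+2)$ and is smallest at the midpoint of this interval.
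\end{pf}

\subsection{Generalized ridge estimator under the Kullback--Leibler risk}

\begin{theo}[Mori and Suzuki, Theorem 3]\label{kl}
Take $S=S_J$ with $J$ nonempty. Suppose that
\begin{description}
\item[$(i)$] $0<\lambda_{J,i}<2d_{J,i}(p-2)/(n-k_J-p+1)$ for all $i$,
\item[$(ii)$] $p\ge3$ and $n-p-k_J-1>0$,
\item[$(iii)$] $J_*\subset J$.
\end{description}
Then $\RK(\bB)<\RK(\hat B_J)$. The risk is smallest at $\lambda_{J,i}=d_{J,i}(p-2)/(n-k_J-p+1)$.
\end{theo}

Assumption $(iii)$ gives $(*)$ for $K=J$. The second part of $(ii)$ makes the risks finite.

\begin{pf}
Let $\nu=n-k_J-p+1$. The quantity $\RT(\Phi)=-2\E\log f(\tilde Y|A_J\Phi,\hat\Sigma_J)$ differs from $2\RK(\Phi)$ by a constant that depends on neither $\Phi$ nor $J$. Integrating out $\tilde Y$,
\begin{equation}\label{RT}
\RT(\Phi)=np\log2\pi+\E\bigl[n\log|S/n|+n^2\tr S^{-1}+n\,\ell_{S^{-1}}(\Phi)\bigr].
\end{equation}
This is finite for $\Phi=\hat B_J$, by $(*)$, (\ref{inv}) and $\bigl|\log|S|\bigr|\le\tr S+\tr S^{-1}$.

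For $M=S^{-1}$, the $i$th summand of (\ref{loss}) is
\[
a_i^2q_i-2a_i(w_i-\psi_i)\T q_iS^{-1}w_i.
\]
It is integrable, since $\E q_i=\nu\tau_i$ by Lemma \ref{reg} and
\[
2|(w_i-\psi_i)\T q_iS^{-1}w_i|\le(w_i-\psi_i)\T S^{-1}(w_i-\psi_i)+q_i.
\]
Conditionally on $w_i$, the symmetry in Lemma \ref{reg} lets us replace $q_iS^{-1}w_i$ by $w_i/\|w_i\|^2$ in the expectation. Lemma \ref{scale} then gives
\begin{equation}\label{dK}
2\RK(\bB)-2\RK(\hat B_J)=n\sum_i\tau_i\,a_i\{\nu a_i-2(p-2)\}.
\end{equation}
Each summand is negative for $0<a_i<2(p-2)/\nu$ and is smallest at the midpoint of this interval.
\end{pf}

\section{Model selection criterion}

We now recover Theorems 4--7 of Mori and Suzuki. Their consistency proofs start from the high-dimensional asymptotics of MCp and AICc \citep[see][]{FSY14}, whereas ours start from Lemma \ref{reg}. In this section $p\ge3$, $n-p-k-1>0$, and $\Lambda_J$ takes its optimal value. The normalization $\Sigma=I$ remains harmless: it leaves the criterion ZMCp below unchanged, and it shifts ZKLIC and $\RT$ by the same constant.

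Write $\psi_{J,i}$ for the vector $\psi_i$ of model $J$, and define
\[
\omega_J=\tr\{\mu\T(I-H_J)\mu\},\qquad
e_J=\sum_{i=1}^{k_J}\frac{\|\psi_{J,i}\|^2}{p+\|\psi_{J,i}\|^2}\in[0,k_J].
\]
Thus $\omega_J$ measures the signal that $J$ misses, and $e_J$ roughly counts the directions $u_i$ that carry a strong signal. The consistency results use two assumptions:
\begin{description}
\item[(A)] $k$ and $J_*$ are fixed, $n\to\infty$, and $p/n\to c\in(0,1)$;
\item[(B)] $\omega_J/p\to\infty$ for every $J\not\supset J_*$.
\end{description}

Assume (A). Let $K\supset J_*$, let $u\in L_K$ be a nonrandom unit vector, and put $w=Y\T u$. By $(*)$ and Lemma \ref{reg}, $w\T S_K^{-1}w$ is $\|w\|^2$ divided by a $\chi^2_{n-k_K-p+1}$ variable. The numerator has mean $p+\|\mu\T u\|^2$ and variance at most four times its mean. Chebyshev's inequality, applied to numerator and denominator, gives
\begin{equation}\label{lln}
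w\T S_K^{-1}w=\frac{p+\|\mu\T u\|^2}{n-p}\,(1+o_P(1)).
\end{equation}

For minimum variance we use two textbook facts \citep[Sections 1.6 and 2.1]{LC98}. The natural statistic of an exponential family of full rank is complete and sufficient; in model $K$ this statistic is $(A_K\T Y,Y\T Y)$. An unbiased estimator that is a function of a complete sufficient statistic has uniformly minimum variance, possibly infinite, among unbiased estimators (the Lehmann--Scheff\'e theorem).

\subsection{Modified MCp}

With $S=S_F$, the criterion is
\begin{align*}
\zmcp(J)&=\mcp(J)-(p-2)\tr(\Lambda_JC_J^{-1}),\\
\mcp(J)&=(n-k-p-1)\tr(S_F^{-1}S_J)+p(2k_J+p+1-n).
\end{align*}

\begin{theo}\label{u1}
In the full model, $\zmcp(J)$ is a uniformly minimum variance unbiased estimator of $\RS(\bB)$.
\end{theo}

\begin{theo}\label{c1}
Assume {\rm(A)}, {\rm(B)} and
\begin{description}
\item[(C)] $\liminf(e_J-e_{J_*})>0$ for every $J\supsetneq J_*$.
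\end{description}
Then $J_*$ is the unique minimizer of $\zmcp$ with probability tending to one.
\end{theo}

The assumptions compare with those of Mori and Suzuki as follows. Their noncentrality matrix $\Omega_J$ has order $k-k_J$, trace $\omega_J$, and the rank of $(I-H_J)\mu$. Their condition $(iii)$ asks that $\Omega_J/(np)$ have a positive definite limit for $J\not\supset J_*$, which implies (B). Their condition $(iv)$ presupposes $J_*\neq\emptyset$. For $J=J_*\setminus\{j\}$ the rank of $\Omega_J$ is at most one, so $(iii)$ taken literally forces $J_*=F$, and (C) is then vacuous. Hence Theorem \ref{c1} contains their statement as printed.

If their $(iii)$ is read as asking only for a nonzero limit, overspecified models can occur. Their proof then uses $(iv)$ in the form $\|\psi_{J,i}\|^2/p\to\infty$ for all $J$ and all $i$. This says that $e_J\to k_J$, which implies (C). Section 4 shows that divergence for only some $i$ would not suffice.

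\begin{pf}[Proof of Theorems \ref{u1} and \ref{c1}]
Let $v_1,\dots,v_{k-k_J}$ be an orthonormal basis of $L_F\cap L_J^\perp$, and put $y_j=Y\T v_j$. Then $S_J=S_F+\sum_jy_jy_j\T$ and $\sum_j\|\mu\T v_j\|^2=\omega_J$. Therefore
\begin{equation}\label{Z}
\begin{split}
\zmcp(J)={}&(n-k-p-1)\sum_jy_j\T S_F^{-1}y_j+p(2k_J-k)\\
&-\frac{(p-2)^2}{n-k-p+3}\sum_iq_i.
\end{split}
\end{equation}
By $(*)$ and (\ref{inv}), the first line on the right has mean $pk_J+\omega_J$, which equals $\RS(\hat B_J)$ by Pythagoras' theorem. Since $\E q_i=(n-k-p+1)\tau_i$, the mean of the second line is (\ref{dS}) at the optimal $a_i$. So $\zmcp(J)$ is unbiased. It is a function of $(A\T Y,Y\T Y)$, and Theorem \ref{u1} follows.

Applying (\ref{lln}) with $K=F$ to each term of (\ref{Z}) gives
\begin{equation}\label{lim1}
\zmcp(J)/p=e_J+(1+o_P(1))\,\omega_J/p+o_P(1).
\end{equation}
For $J\not\supset J_*$ this tends to infinity by (B). For $J\supset J_*$ we have $\omega_J=0$, and (C) applies. There are finitely many models, so Theorem \ref{c1} follows.
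\end{pf}

\subsection{Modified AICc}

With $S=S_J$ and $\nu=n-k_J-p+1$, the criterion is
\begin{align*}
\zklic(J)&=\aicc(J)-\frac{n(p-2)}{\nu}\tr(\Lambda_JC_J^{-1})
=\aicc(J)-\frac{n(p-2)^2}{\nu^2}\sum_iq_i,\\
\aicc(J)&=n\log|S_J/n|+np\log2\pi+\frac{np(n+k_J)}{n-k_J-p-1}.
\end{align*}

\begin{theo}\label{u2}
In a model $J\supset J_*$, $\zklic(J)$ is a uniformly minimum variance unbiased estimator of $\RT(\bB)$.
\end{theo}

\begin{theo}\label{c2}
Assume {\rm(A)}, {\rm(B)} and
\begin{description}
\item[(C$'$)] $\liminf(e_J-e_{J_*})\ge0$ for every $J\supsetneq J_*$.
\end{description}
Then $J_*$ is the unique minimizer of $\zklic$ with probability tending to one.
\end{theo}

As usual for AICc, the estimand $\RT$ is twice the Kullback--Leibler risk up to a term common to all models. Condition (C$'$) is weaker than (C), so the comparison made after Theorem \ref{c1} applies here too.

\begin{pf}[Proof of Theorems \ref{u2} and \ref{c2}]
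Let $J\supset J_*$. By $(*)$ and (\ref{inv}), the last two terms in (\ref{RT}) have total mean $np(n+k_J)/(n-k_J-p-1)$ when $\Phi=\hat B_J$. Hence $\E\,\aicc(J)=\RT(\hat B_J)$. Since $\E q_i=\nu\tau_i$, the mean of $\zklic(J)-\aicc(J)$ is (\ref{dK}) at the optimal $a_i$. The criterion is a function of $(A_J\T Y,Y\T Y)$, and Theorem \ref{u2} follows.

For consistency put $b=c/(1-c)$. For every $J$,
\begin{equation}\label{pen}
\frac{p(n+k_J)}{n-k_J-p-1}-\frac{pn}{n-p-1}
=\frac{k_J\,p\,(2n-p-1)}{(n-k_J-p-1)(n-p-1)}\to k_J(b^2+2b).
\end{equation}

First let $J\supset J_*$. If $K\supset J_*$ and $K'$ is $K$ with one index added, then $S_K=S_{K'}+yy\T$, where $y=Y\T u$ for a unit vector $u\in L_{K'}\cap L_K^\perp$. Here $\mu\T u=0$, so (\ref{lln}) gives $|S_K|/|S_{K'}|=1+y\T S_{K'}^{-1}y=1+b+o_P(1)$. It also gives $(p-2)^2\nu^{-2}\sum_iq_i=b(k_J-e_J)+o_P(1)$. Passing from $J_*$ to $J$ one index at a time and using (\ref{pen}), we obtain
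\begin{equation}\label{lim2}
\begin{split}
\frac{\zklic(J)-\zklic(J_*)}n={}&(k_J-k_{J_*})\{b^2+b-\log(1+b)\}\\
&+b(e_J-e_{J_*})+o_P(1).
\end{split}
\end{equation}
The expression in braces is positive. By (C$'$), $J_*$ is preferred to each $J\supsetneq J_*$ with probability tending to one.

Now let $J\not\supset J_*$. With $y_j$ as in (\ref{Z}), it follows from (\ref{lln}) and (B) that
\[
|S_J|/|S_F|\ge1+\sum_jy_j\T S_F^{-1}y_j\to\infty
\]
in probability, whereas $|S_{J_*}|/|S_F|=O_P(1)$. In view of (\ref{pen}), the left side of (\ref{lim2}) tends to infinity once we show that $q_i=O_P(1)$ in model $J$.

Let $\Pi$ be the orthogonal projection onto $\ker\mu\subset\mathbb R^p$, which has dimension $r\ge p-k$. The vector $v=\Pi w_i/\|\Pi w_i\|^2$ satisfies $w_i\T v=1$ and $\mu v=0$. Identity (\ref{var}) holds for any positive definite $S$, so $q_i\le\|(I-H_J)Yv\|^2$. Since $w_i$ is independent of $(I-H_J)Y$, this bound is distributed, given $w_i$, as $\chi^2_{n-k_J}/\|\Pi w_i\|^2$. Finally $\|\Pi w_i\|^2\sim\chi^2_r$, so $q_i=O_P(1)$.
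\end{pf}

\section{Numerical example}

The following exact example shows that (C) and (C$'$) cannot simply be dropped. Let $k=4$, $\Sigma=I$ and $c=1/3$. Let $B=\beta1_p\T$, where $\beta=(1,1,1,0)\T$ and $1_p$ is the vector of ones, so that $J_*=\{1,2,3\}$. Choose $A$ with
\[
A\T A=n(3I+N),\qquad
N=\begin{pmatrix}-2&0&0&1\\0&0&0&2\\0&0&2&1\\1&2&1&0\end{pmatrix}.
\]
This is possible because the eigenvalues of $N$ are $\pm\sqrt2$ and $\pm\sqrt8$. For $J\not\supset J_*$ the ratio $\omega_J/(np)$ is a positive constant, so (B) holds. The vector $(3I+N)\beta=(1,3,5,4)\T$ has no zero entry, so every nonempty $J$ has some $\|\psi_{J,i}\|^2$ of order $np$.

In the true model the values of $\|\psi_{J_*,i}\|^2$ are $np$, $3np$ and $5np$, and hence $e_{J_*}\to3$. On the other hand $N^2\beta=8\beta$, so $\beta$ is orthogonal to the eigenvectors for $\pm\sqrt2$. Two of the vectors $\psi_{F,i}$ therefore vanish, and $e_F\le2$. By (\ref{lim1}) and (\ref{lim2}) with $b=1/2$,
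\begin{align*}
\{\zmcp(F)-\zmcp(J_*)\}/p&\le-1+o_P(1),\\
\{\zklic(F)-\zklic(J_*)\}/n&\le\tfrac14-\log\tfrac32+o_P(1).
\end{align*}
Both constants are negative, so each criterion selects $J_*$ with probability tending to zero.

\section{Conclusion}

Under either risk, the effect of generalized ridge shrinkage is a sum of parabolas in the shrinkage parameters, given by (\ref{dS}) and (\ref{dK}). One regression of pure noise and one change of scale determine their coefficients, and hence the ranges of dominance and the optimal parameters. The same regression controls the two criteria as $p/n\to c$, and it leads to explicit conditions for their consistency.

\end{document}
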